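# Finite element approximation of all generalized Nash equilibria in elliptic multiobjective optimal control with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite element approximations of generalized Nash equilibrium problems governed by the Poisson equation on a convex polygon or polyhedron. The players have smooth convex objectives with a quadratic control cost, box constraints on their controls, and a shared pointwise state constraint. We assume either that the state constraint is one-sided and strictly satisfied on the boundary, or that every player always has a strictly feasible response. In the first case no constraint qualification is needed. We show that discrete equilibria accumulate strongly, and only at equilibria. Moreover, every equilibrium is close to an exact discrete equilibrium for slightly perturbed data, and conversely. In two dimensions, for Lipschitz data, the error is $O(h)$ if the control regions stay away from the boundary or strictly feasible responses always exist. For strictly monotone games, including the standard tracking model, and a generic continuous state bound, the whole set of discrete equilibria converges to the whole set of equilibria in the Hausdorff metric. Three examples mark the limits of these results.

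**Keywords:** multiobjective optimal control, generalized Nash equilibrium, state constraints, finite elements, backward error, Hausdorff convergence

## 1. Introduction

When several players steer one partial differential equation (PDE), a bound on the common state makes the feasible set of each player depend on the controls of the others. This gives a generalized Nash equilibrium problem (GNEP). Its equilibria typically form a continuum, because the players may attach different multipliers to the shared constraint. A discretization therefore raises two questions. Is every limit of discrete equilibria an equilibrium? Is every equilibrium such a limit?

Dreves (2016, Theorem 1) answers the first question in an abstract setting under hypotheses (H1)–(H11). The most delicate one, (H10), requires that each feasible deviation of a player be approximable by feasible discrete deviations. The proof yields weak convergence of a subsequence of controls. It gives no error estimate and does not address the second question. A standard sufficient condition for properties like (H10) is the strict uniform feasible response condition (SUFR) of Hintermüller and Surowiec (2013). It asks that every player can restore strict feasibility alone, whatever the others do.

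Much of the later work avoids such conditions by considering normalized equilibria only; see Hintermüller, Surowiec and Kämmler (2015), Kanzow et al. (2019) and, for finite elements, Dreves and Gwinner (2016). Bongarti and Hintermüller (2026) prove existence without lower semicontinuity of the constraint maps, and point out that this property is hard to verify even for elliptic PDEs. Abstract results on limits of equilibria are given by Hintermüller and Stengl (2024) and Cotrina, Fierro and López (2026). Finite element error estimates are known for games without state constraints (Rahman and Borzì, 2015) and for a single player with state constraints (Deckelnick and Hinze, 2007; Meyer, 2008; Casas, Mateos and Vexler, 2014). We know of no error estimate, and no answer to the second question, for the full equilibrium set of a state constrained game.

We treat both questions for distributed control of the Poisson equation. We assume that the state constraint either is one-sided and strictly satisfied on the boundary, or satisfies SUFR.

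- Theorem 1 is a backward error estimate in both directions, uniform over all equilibria. It needs no monotonicity.
- Theorem 2 gives the conclusion of Dreves's theorem, with strong convergence and without assuming (H10). It also recovers the whole equilibrium set when a vanishing tolerance in the data is allowed.
- Theorem 3 shows that, for strictly monotone games and a generic continuous state bound, no tolerance is needed.

Our setting is more concrete than the abstract one of Dreves (2016). The rates are backward error rates: we claim no rate for the distance between the two equilibrium sets at identical data.

Section 2 introduces the problem and its discretization, and Section 3 studies the multipliers. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 contains the examples and Section 7 concludes.

## 2. The control problem and its discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygonal or polyhedral domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$ and its powers. Let $S:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ be the inverse of $-\Delta$.

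Player $\nu\in\{1,\dots,N\}$ acts on a set $B_\nu\subset\Omega$. This set is a finite union of disjoint connected open polygons or polyhedra, which we call pieces. The regions of different players may overlap. Given bounds $l_\nu<r_\nu$ that are constant on each piece, put
$$U^\nu_{ad}=\{v\in L^2(B_\nu): l_\nu\le v\le r_\nu\},\qquad U_{ad}=U^1_{ad}\times\dots\times U^N_{ad}.$$
Controls are extended by zero, and we write $u=(u^\nu,u^{-\nu})$. The state and the objectives are
$$y(u)=b+S\sum_\nu u^\nu,\qquad J^\nu(y,u^\nu)=\Phi^\nu(y)-(z^\nu,y)+\frac{\alpha_\nu}{2}\|u^\nu\|^2 .$$
Here $b\in C(\bar\Omega)$ is the uncontrolled state, $z^\nu\in L^2(\Omega)$ and $\alpha_\nu>0$. The function $\Phi^\nu:L^2(\Omega)\to\mathbb R$ is convex and continuously differentiable, and its gradient is bounded on bounded sets. Up to constants, the standard tracking model is the case $\Phi^\nu(y)=\frac12\|y\|^2$. We abbreviate $g^\nu(y)=\nabla\Phi^\nu(y)-z^\nu$.

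The state is bounded from above on a compact set $K_+\subset\bar\Omega$ and from below on a compact set $K_-\subset\bar\Omega$. Let $K\ne\emptyset$ be their disjoint union, in which points of different parts are regarded as infinitely far apart. Define $\Gamma y\in C(K)$ as $y$ on $K_+$ and $-y$ on $K_-$. Given $\psi\in C(K)$, player $\nu$ solves
$$\min_{u^\nu\in U^\nu_{ad}}J^\nu(y(u),u^\nu)\quad\text{s.t.}\quad \Gamma y(u)\le\psi\ \text{ on }K. \tag{1}$$
An equilibrium is a control $u$ that solves (1) for all $\nu$ simultaneously.

The data are $p=(b,\psi,z)$, with norm $|p|=\|b\|_\infty+\|\psi\|_\infty+\|z\|$, and $E(p)$ denotes the set of all equilibria. We call $p$ *admissible* if at least one of the following conditions holds.

- **(A1)** $K_-=\emptyset$, and $\psi>b$ on $K\cap\partial\Omega$.
- **(A2)** For all $\nu$ and all $u^{-\nu}\in U_{ad}^{-\nu}$ there is $v\in U^\nu_{ad}$ with $\Gamma y(v,u^{-\nu})<\psi$ on $K$.

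A lower bound alone reduces to (A1) by a change of sign. Condition (A1) does not require any strictly feasible control.

Condition (A2) is SUFR. The set of states is compact in $C(\bar\Omega)$, so finitely many controls $v$ suffice in (A2), with a common positive margin. In particular, both conditions are open in $p$. Both imply $\Gamma b<\psi$ on $K\cap\partial\Omega$.

Fix a quasi-uniform family of simplicial meshes with maximal diameter $h\le1$, $h\to0$. Each piece is assumed to be a union of elements, and each of $K_\pm$ a union of closed faces of any dimension. For example, $K_+$ may be $\bar\Omega$ or a finite set of nodes. We use the following notation:

- $S_h$ is the Galerkin approximation of $S$ by continuous piecewise linear functions;
- $K_h$ is the set of nodes in $K$;
- $U^\nu_{ad,h}\subset U^\nu_{ad}$ consists either of the elementwise constant controls, or of the controls that are continuous and elementwise linear on each piece.

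With $y_h(u)=b+S_h\sum_\nu u^\nu$, the discretized problem is
$$\min_{u^\nu\in U^\nu_{ad,h}}J^\nu(y_h(u),u^\nu)\quad\text{s.t.}\quad \Gamma y_h(u)\le\psi\ \text{ on }K_h. \tag{2}$$
Its set of equilibria is $E_h(p)$. Convergent approximations of $b$, $\psi$ and $z$ are covered by considering $E_h(p_h)$ with $p_h\to p$.

We need some standard facts. Put $\tau=h^{2-d/2}$, and let $\operatorname{osc}_h(\varphi)$ be the largest difference of values of $\varphi$ at points of distance at most $h$. The operator $S:L^2(\Omega)\to C(\bar\Omega)$ is compact, and
$$\|Sg-S_hg\|_\infty\le C\tau\|g\|,\qquad \operatorname{osc}_h(Sg)\le C\tau\|g\|_\infty. \tag{3}$$
The first bound follows from the $L^2$ error estimate and an inverse inequality (Ciarlet, 1978). The second follows from $H^2\subset C^{1/2}$ if $d=3$, and from $W^{2,s}$ regularity for some $s>2$ if $d=2$ (Grisvard, 1985).

By transposition, $S$ and $S_h$ act on finite signed measures $\sigma$, whose total variation we denote by $\|\sigma\|_{\mathcal M}$. The operator $S$ maps weak-$*$ convergent sequences to $L^2$ convergent ones. As in Casas (1985), (3) gives
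$$\|S\sigma-S_h\sigma\|\le C\tau\|\sigma\|_{\mathcal M}. \tag{4}$$

Finally, let $G(x,\cdot)=S\delta_x$ be the Green function and $\rho(\xi)=\operatorname{dist}(\xi,\partial\Omega)$. There is $\kappa=\kappa(\Omega)\ge1$ such that, for every compact $K_0\subset\Omega$,
$$G(x,\xi)\ge c(K_0)\,\rho(\xi)^\kappa\qquad(x\in K_0,\ \xi\in\Omega), \tag{5}$$
with $c(K_0)>0$. This is the usual Harnack chain argument. Let $m(\xi)$ be the mean of $G(x,\cdot)$ over the ball of radius $\rho(\xi)/2$ about $\xi$. Superharmonicity gives $G(x,\xi)\ge m(\xi)\ge c\,m(\xi')$ for $|\xi'-\xi|\le\rho(\xi)/4$. By convexity, $O(1+|\log\rho(\xi)|)$ such steps lead to a fixed interior point.

## 3. Responses and multipliers

For a measure $\sigma$ on $\bar\Omega$ define the responses
$$R^\nu(\sigma)=\operatorname*{argmin}_{v\in U^\nu_{ad}}\Big\{\frac{\alpha_\nu}2\|v\|^2+(S\sigma,v)\Big\},\qquad
R_h^\nu(\sigma)=\operatorname*{argmin}_{v\in U^\nu_{ad,h}}\Big\{\frac{\alpha_\nu}2\|v\|^2+(S_h\sigma,v)\Big\}.$$
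Thus $R^\nu(\sigma)$ is the pointwise projection of $-S\sigma/\alpha_\nu$ onto $[l_\nu,r_\nu]$. In particular, $R^\nu$ maps weak-$*$ convergent sequences to strongly convergent ones.

Casas, Mateos and Vexler (2014) exploit the fact that control bounds compensate for the low regularity of $S\sigma$. We use a nonlocal form of this idea, together with the quasi-interpolation of Carstensen (1999).

**Lemma 1** *For every measure $\sigma$ we have $\|R^\nu(\sigma)-R^\nu_h(\sigma)\|\le C(1+\|\sigma\|_{\mathcal M})\,\tau$.*

**Proof** Put $P=-S\sigma/\alpha_\nu$ and $v=R^\nu(\sigma)$. Let $v_h$ be the $L^2(B_\nu)$ projection of $P$ onto $U^\nu_{ad,h}$. Projections are nonexpansive, so (4) gives $\|v_h-R^\nu_h(\sigma)\|\le C\tau\|\sigma\|_{\mathcal M}$. It remains to estimate $v_h-v$ on each piece $B$.

Let $\phi_i$ be the characteristic functions of the elements of $B$, or its nodal basis functions, according to the control space. Let $\Pi_h$ be the integral operator on $B$ with kernel
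$$\pi_h(x,x')=\sum_i\frac{\phi_i(x)\phi_i(x')}{\int_B\phi_i}.$$
This kernel is symmetric and nonnegative, and has integral one in each variable. Hence $\Pi_h$ is an $L^2$ contraction that preserves the control bounds. Moreover, $\pi_h\le Ch^{-d}$, and $\pi_h=0$ for $|x-x'|>2h$. Consequently $\Pi_h$ tends strongly to the identity, and $\pi_h(x,x')\le Ck_t(x-x')$, where $k_t$ is the heat kernel of $\mathbb R^d$ at time $t=h^2$.

With norms taken on $B$, the projection properties of $v$ and $v_h$ give
$$\begin{aligned}
\|v_h-v\|^2&\le\|v_h-P\|^2-\|v-P\|^2\le\|\Pi_hv-P\|^2-\|v-P\|^2\le 2(P,v-\Pi_hv)\\
&=\iint_{B\times B}\pi_h(x,x')\,(P(x)-P(x'))\,(v(x)-v(x'))\,dx\,dx'.
\end{aligned}$$
Extend $P$ by zero to $\mathbb R^d$, and extend $v$ as the pointwise projection of $P$ onto the control interval of $B$. The product of the two differences is then nonnegative everywhere. We may therefore replace $\pi_h$ by $Ck_t$ and $B$ by $\mathbb R^d$. This yields
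$$\|v_h-v\|^2\le C\int_{\mathbb R^d}(P-k_t*P)\,v\le C\Big\|\int_0^tk_s*\Delta P\,ds\Big\|_{L^1}\le Ch^2\|\Delta P\|_{\mathcal M(\mathbb R^d)}.$$
For $x\in\Omega$, the zero extension of $G(x,\cdot)$ has Laplacian $\omega_x-\delta_x$, where $\omega_x$ is the harmonic measure. Hence $\|\Delta P\|_{\mathcal M(\mathbb R^d)}\le2\|\sigma\|_{\mathcal M}/\alpha_\nu$. Since $h\le\tau$, the assertion follows. □

Under (A1) multipliers need not exist. The next lemma shows that this can happen only for a player who sits at the lower bound.

**Lemma 2** *Let $p$ be admissible. Let $u\in U_{ad}$ have a state $y$ with $\Gamma y\le\psi$, and let $\mathcal A=\{x\in K:\Gamma y(x)=\psi(x)\}$ be the contact set. Then $u\in E(p)$ if and only if each player $\nu$ satisfies one of the following:*

*(i) $u^\nu=R^\nu(g^\nu(y)+\Gamma^*\mu^\nu)$ for a measure $\mu^\nu\ge0$ supported in $\mathcal A$;*

*(ii) (A1) holds, $u^\nu=l_\nu$ and $\mathcal A\neq\emptyset$.*

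*Under (A2), every player in an equilibrium satisfies (i). Condition (i) is sufficient for arbitrary data. For arbitrary data, a feasible point of (2) lies in $E_h(p)$ if and only if all players satisfy (i) with $R_h^\nu,y_h,K_h$ in place of $R^\nu,y,K$.*

**Proof** Problem (1) is convex, and its objective has gradient $\alpha_\nu u^\nu+Sg^\nu(y)$. Hence (i) is its Karush–Kuhn–Tucker system. This system is always sufficient. It is necessary if the player has a strictly feasible control, and also for the finite dimensional, linearly constrained problem (2).

Suppose that player $\nu$ has no strictly feasible control. Then (A1) holds, and $y(l_\nu,u^{-\nu})(x)\ge\psi(x)$ for some $x\in K$, necessarily with $x\in\Omega$. Therefore
$$0\ge y(x)-\psi(x)\ge\int_{B_\nu}G(x,\xi)\,(u^\nu-l_\nu)(\xi)\,d\xi .$$
As $G>0$, we obtain (ii). Conversely, under (ii), every control other than $l_\nu$ violates the constraint on $\mathcal A$, so $l_\nu$ is optimal. □

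Now fix admissible data $p_0$. Let $p$ range over a small ball about $p_0$, and let $h$ be small. Constants may depend on $p_0$, but not on $p$, $h$ or the controls.

All continuous and discrete states $y$ are uniformly bounded, and so $g^\nu(y)$ is bounded in $L^2$. By (3) and the strict inequality on $K\cap\partial\Omega$, all continuous and discrete contact sets lie in one compact set $K_0\subset\Omega$. Put $\gamma=1/(2\kappa+1)$.

**Lemma 3** *There is $M_0\ge1$ with the following properties.*

*(a) If $p_0$ satisfies (A2), all continuous and discrete multipliers in Lemma 2 have mass at most $M_0$.*

*(b) Let $p_0$ satisfy (A1). Let $g=g^\nu(y)$ for a continuous or discrete state $y$, and let $\mu\ge0$ be a measure on $K_0$ of mass at least $M\ge1$. Then $v=R^\nu_h(g+\mu)$ satisfies*
$$\|v-l_\nu\|\le C(M^{-1}+\tau)^\gamma .$$
*If $\bar B_\nu\subset\Omega$ and $M\ge M_0$, then $\|v-l_\nu\|\le C\tau$. Both bounds hold for $v=R^\nu(g+\mu)$ with $\tau$ replaced by $0$.*

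**Proof** (a) Test the variational inequality that defines the response with the appropriate one of the finitely many controls from (A2). In the discrete case use its image under $\Pi_h$. The test control is strictly feasible with a uniform margin $\varepsilon>0$, whereas $\mu^\nu$ is supported in the contact set. This gives $\varepsilon\|\mu^\nu\|_{\mathcal M}\le C$.

(b) Put $w=v-l_\nu$, so that $0\le w\le C$ and $\|w\|^2\le C\|w\|_{L^1}$. Testing with $l_\nu$ gives
$$(S_h\mu,w)\le-(\alpha_\nu v+S_hg,w)\le C\|w\|_{L^1}.$$
Divide by the mass of $\mu$ and use (4) and (5):
$$(\rho^\kappa,w)\le CM^{-1}\|w\|_{L^1}+C\tau\|w\|. \tag{6}$$
If $\bar B_\nu\subset\Omega$, the left side is at least $c\|w\|_{L^1}$. For large $M$ it absorbs the first term on the right, and so $\|w\|^2\le C\tau\|w\|$.

In general, split $\Omega$ into $\{\rho<s\}$ and its complement. By (6),
$$\|w\|^2\le Cs+Cs^{-\kappa}(M^{-1}+\tau)\|w\|.$$
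The choice $s=(M^{-1}+\tau)^{2\gamma}$ proves the bound. For $R^\nu$ the argument is the same, without the use of (4). □

**Lemma 4** *Let $p$ be admissible, $p_n\to p$ and $u_n\in E(p_n)$. Then a subsequence of $(u_n)$ converges strongly to an element of $E(p)$. In particular, $E(p)$ is compact.*

**Proof** Pass to a subsequence with $u_n\rightharpoonup u$. The states converge uniformly to $y=y(u)$, and $\Gamma y\le\psi$. After passing to further subsequences, each player falls under one of two cases.

In the first case, (i) holds with multipliers that converge weak-$*$ to some $\mu^\nu$. Complementarity passes to the limit, and $u^\nu_n\to R^\nu(g^\nu(y)+\Gamma^*\mu^\nu)$ strongly. Thus $u^\nu$ satisfies (i).

In the second case, either (ii) holds for all $n$, or the masses of the multipliers tend to infinity. If $p$ satisfies (A2), Lemmas 2 and 3(a) place us in the first case, so we may assume (A1). The contact sets are nonempty, and hence so is that of $u$. Moreover, $u_n^\nu\to l_\nu$ strongly by Lemma 3(b). Thus $u^\nu$ satisfies (ii). □

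## 4. The relation between continuous and discrete equilibria

Put $\theta=1/(2\kappa+2)$ and
$$\eta_h=\begin{cases}\tau&\text{if $p_0$ satisfies (A2), or if $\bar B_\nu\subset\Omega$ for all $\nu$,}\\ \tau^\theta&\text{otherwise.}\end{cases}$$

**Theorem 1** *Let $p_0$ be admissible. There are a neighborhood of $p_0$ and constants $C,h_0>0$ such that the following holds for all $p=(b,\psi,z)$ in this neighborhood and all $h<h_0$.*

*(a) For every $u\in E(p)$ there are $p'=(b',\psi',z)$ and $u_h\in E_h(p')$ with*
$$\|u-u_h\|\le C\eta_h,\qquad |p-p'|\le C\eta_h+\operatorname{osc}_h(\psi-\Gamma b). \tag{7}$$

*(b) For every $u_h\in E_h(p)$ there are $p'=(b',\psi',z)$ and $u\in E(p')$ satisfying (7).*

**Proof** Let $M=M_0$ in the first case of the definition of $\eta_h$, and $M=\tau^{\theta-1}$ in the second. Then $M\tau\le C\eta_h$. Since $(1-\theta)\gamma=\theta$, the applicable bound of Lemma 3(b) is also at most $C\eta_h$.

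(a) Let $y$ and $\mathcal A$ be the state and the contact set of $u$. For each player define a measure $m^\nu\ge0$ on $\mathcal A$ as follows.

- If (i) holds with a multiplier of mass at most $M$, take that multiplier.
- If (i) holds only with larger mass, rescale the multiplier to mass $M$.
- If only (ii) holds, take $M\delta_x$ with some $x\in\mathcal A$.

Under (A2) only the first alternative occurs. Define
$$u_h^\nu=R_h^\nu(g^\nu(y)+\Gamma^*m^\nu).$$
In the first alternative, Lemma 1 gives $\|u^\nu-u^\nu_h\|\le C\eta_h$. In the other two, both controls lie within $C\eta_h$ of $l_\nu$ by Lemma 3(b).

Let $s=\psi-\Gamma y\ge0$ and $\varepsilon=\operatorname{osc}_h(s)$, and set
$$b'=y-S_h\sum_\nu u^\nu_h,\qquad \psi'=\Gamma y+(s-\varepsilon)_+ .$$
By (3), we have $\|b'-b\|_\infty\le C\eta_h$ and $\|\psi'-\psi\|_\infty\le\varepsilon\le\operatorname{osc}_h(\psi-\Gamma b)+C\tau$. For the data $p'$, the discrete state of $u_h$ is exactly $y$, and it is feasible.

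It remains to move the multipliers to the nodes. With the nodal basis functions $\phi_x$, taken separately on $K_+$ and $K_-$, put
$$m_h^\nu=\sum_{x\in K_h}\langle m^\nu,\phi_x\rangle\,\delta_x .$$
Because $K_\pm$ are unions of faces, $m^\nu_h$ and $m^\nu$ agree on piecewise linear functions. Hence $S_h\Gamma^*m_h^\nu=S_h\Gamma^*m^\nu$. A node charged by $m_h^\nu$ lies within distance $h$ of $\mathcal A$. At such a node $s\le\varepsilon$, and so $\psi'=\Gamma y$. Lemma 2 now gives $u_h\in E_h(p')$.

(b) Let $y$ be the discrete state of $u_h$, and take discrete multipliers from Lemma 2. Obtain $m^\nu$ from them by rescaling to mass $M$ whenever the mass exceeds $M$. Put
$$u^\nu=R^\nu(g^\nu(y)+\Gamma^*m^\nu),\qquad b'=y-S\sum_\nu u^\nu,\qquad \psi'=\max\{\psi,\Gamma y\}.$$
As in (a), $\|u-u_h\|+\|b'-b\|_\infty\le C\eta_h$. The function $s=\psi-\Gamma y$ is nonnegative on $K_h$, and every point of $K$ lies within distance $h$ of $K_h$. Therefore, by (3),
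$$\|\psi'-\psi\|_\infty\le\operatorname{osc}_h(s)\le\operatorname{osc}_h(\psi-\Gamma b)+C\tau .$$
For the data $p'$, the state of $u$ is $y$. It is feasible, and $\Gamma y=\psi'$ on the support of every $m^\nu$. Thus $u\in E(p')$ by Lemma 2. □

Hausdorff convergence will always refer to the $L^2$ norm, and convergence to the empty set means that the sets are eventually empty. Tolerances were used by Feinstein (2022) to recover all Nash equilibria of parametrized games. We put the tolerance into the data and define
$$E_h^\delta(p)=\bigcup_{|p'-p|\le\delta}E_h(p').$$

**Theorem 2** *Let $p$ be admissible, and take $C$ and $\eta_h$ from Theorem 1 with $p_0=p$.*

*(a) If $h_n\to0$, $p_n\to p$ and $u_n\in E_{h_n}(p_n)$, then a subsequence of $(u_n)$ converges strongly to an element of $E(p)$. The corresponding states converge uniformly.*

*(b) If $\delta_h\to0$ and $\delta_h\ge C\eta_h+\operatorname{osc}_h(\psi-\Gamma b)$, then $E_h^{\delta_h}(p)\to E(p)$ in the Hausdorff metric. For small $h$, every equilibrium lies within $C\eta_h$ of $E_h^{\delta_h}(p)$.*

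**Proof** We have
$$\operatorname{osc}_{h_n}(\psi_n-\Gamma b_n)\le\operatorname{osc}_{h_n}(\psi-\Gamma b)+2|p_n-p|\to0.$$
Hence Theorem 1(b) provides $p_n'\to p$ and $u_n'\in E(p'_n)$ with $\|u_n-u_n'\|\to0$. Lemma 4 and (3) prove (a). Part (b) follows from (a) and Theorem 1(a). □

We close the section with two remarks.

- Let $d=2$ and let $\psi-\Gamma b$ be Lipschitz. If (A2) holds, or if all control regions stay away from the boundary, both errors in (7) are $O(h)$. For elementwise constant controls this order is optimal; see Example 1.

- For admissible data, hypothesis (H10) of Dreves (2016) holds automatically. Indeed, let $v$ be feasible for player $\nu$ against $u^{-\nu}$. Let $u_h^{-\nu}\rightharpoonup u^{-\nu}$, and suppose that the discrete feasible sets are nonempty. If a strictly feasible $v_0$ exists, then $\Pi_h((1-t_h)v+t_hv_0)$ is feasible for small $h$ and converges to $v$, provided $t_h\downarrow0$ slowly. Otherwise the proof of Lemma 2 shows that $v=l_\nu$ is the only feasible control. Any feasible discrete controls $v_h$ then converge weakly to $l_\nu$. They converge strongly because $0\le v_h-l_\nu\le C$.

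## 5. Convergence of the whole equilibrium set

We now remove the tolerance. Fix $b$ and $z$, and define
$$F(u)=\big(\alpha_\nu u^\nu+Sg^\nu(y(u))|_{B_\nu}\big)_{\nu=1}^N .$$
In this section we assume that the game is *strictly monotone*, that is,
$$(F(u)-F(u'),u-u')>0\qquad\text{for all }u\ne u'\text{ in }U_{ad}. \tag{8}$$
If all $\Phi^\nu$ equal one function $\Phi$, the left side is
$$\sum_\nu\alpha_\nu\|u^\nu-u'^\nu\|^2+\big(\nabla\Phi(y(u))-\nabla\Phi(y(u')),\,y(u)-y(u')\big).$$
So the tracking model satisfies (8) for all targets $z^\nu$ and all $\alpha_\nu>0$. Note that (8) does not make the generalized equilibrium unique.

For a tuple $\mu=(\mu^1,\dots,\mu^N)$ of nonnegative measures on $K$, let $u[\mu]$ be the solution of
$$u^\nu=R^\nu(g^\nu(y(u))+\Gamma^*\mu^\nu),\qquad\nu=1,\dots,N. \tag{9}$$
It exists by Schauder's theorem. It is unique by (8), since (9) is a variational inequality for $F$ plus a constant.

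Let $Z$ be the finite set of controls whose components equal $l_\nu$ or $r_\nu$ on each piece. The next lemma makes an equilibrium with finitely supported multipliers robust under discretization. Its proof splits the multipliers into fixed individual parts and a variable common part, as in the price-directed parametrization of Nabetani, Tseng and Fukushima (2011).

**Lemma 5** *Assume (8), and let $(b,\psi,z)$ be admissible. Let $x_1,\dots,x_m\in K$ be distinct, $m\ge0$, and let $\mu^\nu=\sum_ic_i^\nu\delta_{x_i}$ with all $c_i^\nu>0$. Suppose that the state $\bar y$ of $\bar u=u[\mu]$ satisfies $\Gamma\bar y\le\psi$, with equality at all $x_i$. If $m\ge1$, suppose also that $\bar u\notin Z$.*

*Then for each $\varepsilon>0$ there are $\psi^*\in C(K)$ with $\psi\le\psi^*\le\psi+\varepsilon$, and $\delta>0$, such that*
$$\operatorname{dist}(\bar u,E_h(p'))<\varepsilon\qquad\text{whenever } h<\delta\text{ and }|p'-(b,\psi^*,z)|<\delta .$$

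**Proof** Define
$$\psi_n(x)=\psi(x)+\varepsilon\min\big\{1,\ (2n\operatorname{dist}(x,\{x_1,\dots,x_m\})-1)_+\big\},$$
with $\psi_n=\psi+\varepsilon$ if $m=0$. Suppose that no $\psi_n$ has the asserted property. Then there are $h_n<1/(2n)$ and $p_n'=(b_n',\psi_n',z_n')$ with
$$|p_n'-(b,\psi_n,z)|<1/n,\qquad\operatorname{dist}(\bar u,E_{h_n}(p'_n))\ge\varepsilon. \tag{10}$$

*An auxiliary game.* Let $K_{n,i}$ be the set of nodes of $K_{h_n}$ within distance $1/n$ of $x_i$. It contains a node at which $\psi_n=\psi$. If $m\ge1$, put $\Lambda=\min_{i,\nu}c_i^\nu$. For the mesh $h_n$ and the data $p_n'$, consider the following game with $N+2m$ players and no state constraint.

- Player $\nu$ minimizes $J^\nu+\sum_i(c_i^\nu+\lambda_i)\langle\pi_i,\Gamma y_{h_n}(u)\rangle$ over $U^\nu_{ad,h_n}$.
- For each $i$, one player maximizes $s_i=\langle\pi_i,\Gamma y_{h_n}(u)-\psi_n'\rangle$ over the probability measures $\pi_i$ on $K_{n,i}$.
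- For each $i$, one player maximizes $\lambda_is_i$ over $\lambda_i\in[-\Lambda,\Lambda]$.

This is a continuous convex game on compact convex sets of finite dimension. It therefore has an equilibrium $(u_n,\pi_n,\lambda_n)$ (Rosen, 1965, Theorem 1). With $y_n$ its state, we have
$$s_{n,i}=\max_{K_{n,i}}(\Gamma y_n-\psi_n'),\qquad\lambda_{n,i}s_{n,i}=\Lambda|s_{n,i}|. \tag{11}$$

*Convergence of the controls.* Pass to a subsequence with $u_n\rightharpoonup\tilde u$ and $\lambda_n\to\lambda$. Then $y_n\to\tilde y=y(\tilde u)$ uniformly, and $\pi_{n,i}\to\delta_{x_i}$ weak-$*$. By Lemma 1, $u_n\to\tilde u$ strongly, and $\tilde u$ solves (9) with the measures $\mu^\nu+\sum_i\lambda_i\delta_{x_i}$.

We have $\psi_n\ge\psi$, with equality somewhere on $K_{n,i}$. Hence $s_{n,i}\to\Gamma(\tilde y-\bar y)(x_i)$. Adding the variational inequalities for $\tilde u$ and $\bar u$, and using (11), we get
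$$(F(\tilde u)-F(\bar u),\tilde u-\bar u)\le-\sum_i\lambda_i\,\Gamma(\tilde y-\bar y)(x_i)\le0 .$$
By (8), $\tilde u=\bar u$.

*Convergence of the multipliers.* Let $m\ge1$. By admissibility, the $x_i$ are distinct points of $\Omega$. On each piece, $\bar u^\nu$ is continuous away from these points. Since the pieces are connected and $\bar u\notin Z$, some player satisfies $l_\nu<\bar u^\nu<r_\nu$ on a nonempty open set.

On that set, comparison of the projection formulas for $\bar u^\nu$ and $\tilde u^\nu$ gives $\sum_i\lambda_iS\Gamma^*\delta_{x_i}=0$. This function is harmonic on the connected set $\Omega\setminus\{x_1,\dots,x_m\}$, so it vanishes identically. Hence $\lambda=0$.

*Conclusion.* For large $n$ we have $|\lambda_{n,i}|<\Lambda$, and (11) forces $s_{n,i}=0$. So the state constraint holds on $K_{n,i}$, and $\pi_{n,i}$ charges only contact nodes. At all remaining nodes $\psi_n=\psi+\varepsilon$, and the constraint holds there because $y_n\to\bar y$ uniformly. By Lemma 2, $u_n\in E_{h_n}(p_n')$. Since $u_n\to\bar u$, this contradicts (10). □

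The category argument below follows the theory of essential equilibria (Fort, 1951; Wu and Jiang, 1962; Correa and Torres-Martínez, 2014). That theory gives generic stability under perturbations within the chosen parameter space. Here the only parameter is $\psi$, and discretization is a perturbation of another kind. Lemma 5 supplies the missing stability.

**Theorem 3** *Assume (8), and let $\Psi\subset C(K)$ be the open set of bounds $\psi$ for which $p=(b,\psi,z)$ is admissible. There is a dense $G_\delta$ subset $\Psi^*\subset\Psi$ such that, for every $\psi\in\Psi^*$ and every family $p_h\to p$,*
$$E_h(p_h)\to E(p)\quad\text{in the Hausdorff metric as }h\to0 .$$
*In particular, this holds for $p_h=p$.*

**Proof** Write $E(\psi)$ for $E(b,\psi,z)$. Let $(v_j)$ be a dense sequence in $U_{ad}$. For $j,k\in\mathbb N$, define
$$O_{jk}=\{\psi\in\Psi:\operatorname{dist}(v_j,E(\psi))>1/k\}.$$
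This set is open by Lemma 4. Let $W_{jk}$ be the set of $\psi\in\Psi$ for which there is $\delta>0$ such that
$$\operatorname{dist}(v_j,E_h(p'))<2/k\qquad\text{whenever }h<\delta\text{ and }|p'-(b,\psi,z)|<\delta .$$
This set is open by its definition. We claim that $O_{jk}\cup W_{jk}$ is dense in $\Psi$.

The bounds that satisfy
$$\max_K(\Gamma y(v)-\psi)\neq0\qquad\text{for all }v\in Z \tag{12}$$
are dense, because $Z$ is finite and we may add small constants to $\psi$. So let $\psi\in\Psi\setminus O_{jk}$ satisfy (12). It suffices to approximate $\psi$ by elements of $W_{jk}$. Choose $u\in E(\psi)$ with $\|u-v_j\|\le1/k$, and let $\mathcal A$ be its contact set.

If $\mathcal A=\emptyset$, then $u=u[0]$, and Lemma 5 with $m=0$ gives the approximation.

If $\mathcal A\ne\emptyset$, then $u\notin Z$ by (12). Choose finitely supported measures $\mu_n^\nu\ge0$ on $\mathcal A$ as follows. For a player satisfying (i), let them converge weak-$*$ to a multiplier $\mu^\nu$. For the remaining players, who satisfy (ii), let their masses tend to infinity. By adding small masses, we arrange that $\mu^1_n,\dots,\mu_n^N$ have the same nonempty support.

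We show that $u_n=u[\mu_n]\to u$. As in Lemma 4, every subsequence has a further subsequence that converges strongly to some $\tilde u$. For the players of the second kind, Lemma 3(b) gives $\tilde u^\nu=l_\nu=u^\nu$. For the others, both $\tilde u$ and $u$ satisfy (9) with $\mu^\nu$. Adding these variational inequalities gives $(F(\tilde u)-F(u),\tilde u-u)\le0$, so $\tilde u=u$.

Thus $u_n\notin Z$ for large $n$, and the bounds $\psi_n=\psi+\Gamma(y(u_n)-y(u))$ converge to $\psi$. For the bound $\psi_n$, the control $u_n$ is feasible and has contact set $\mathcal A$. Lemma 5, applied to $\psi_n$ and $u_n$ with $\varepsilon=1/n$, yields bounds $\psi_n^*\to\psi$ that lie in $W_{jk}$ for large $n$. This proves the claim.

By Baire's theorem, $\Psi^*=\bigcap_{j,k}(O_{jk}\cup W_{jk})$ is a dense $G_\delta$ subset of $\Psi$. Let $\psi\in\Psi^*$, $u\in E(\psi)$ and $k\in\mathbb N$. Choose $j$ with $\|u-v_j\|\le1/k$. Then $\psi\notin O_{jk}$, so $\psi\in W_{jk}$. Hence $\operatorname{dist}(u,E_h(p_h))<3/k$ for small $h$.

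It follows that $\operatorname{dist}(u,E_h(p_h))\to0$, uniformly on the compact set $E(\psi)$. The other half of the Hausdorff distance tends to zero by Theorem 2(a). □

## 6. Examples

In all examples $d=N=2$, $b=0$ and $J^\nu=\frac12\|u^\nu\|^2$, so (8) holds. As in Theorems 2 and 3, the discrete problems use bounds that converge uniformly to $\psi$.

**Example 1** *Theorem 3 does not hold for every bound, even if both (A1) and (A2) are satisfied.*

Let $K=K_+=\{x_1,x_2,x_3\}\subset\Omega$. Put $G_i=G(x_i,\cdot)$ and $w=G_1+G_2-cG_3$. For large $c$ there are control regions with closures in $\Omega\setminus K$ such that
$$\int_{B_\nu}wG_\nu=\int_{B_\nu}wG_3=0,\qquad\nu=1,2. \tag{13}$$
To construct $B_1$, choose $\xi_0\in\Omega\setminus K$ at which $G_1/G_3$ exceeds its value at $x_2$. Take $c$ so large that $w(\xi_0)<0$. There are points $\xi_1$ near $x_1$ and $\xi_2$ near $x_2$ at which $w>0$, and at which $G_1/G_3$ is respectively larger and smaller than at $\xi_0$.

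With $V=(wG_1,wG_3)$, the vector $-V(\xi_0)$ is then a positive combination of the independent vectors $V(\xi_1)$ and $V(\xi_2)$. Let $B_1$ consist of three small squares centered at these points. The implicit function theorem adjusts their areas so that $\int_{B_1}V=0$. The set $B_2$ is obtained in the same way. We use any mesh family that resolves this geometry.

Put $\bar u^\nu=-(G_\nu+G_3)|_{B_\nu}$ and $\psi=y(\bar u)|_K$. Take $r_\nu=1$, and take $l_\nu<\inf\bar u^\nu$ so negative that (A2) holds. Then $\bar u\in E(p)$, with multipliers $\delta_{x_\nu}+\delta_{x_3}$.

Suppose that equilibria $u_n$ for bounds $\psi_n\to\psi$ converge to $\bar u$. Their multipliers $\sum_ia^\nu_{n,i}\delta_{x_i}$ are bounded by Lemma 3(a). They converge to $\delta_{x_\nu}+\delta_{x_3}$, because the $G_i$ are linearly independent on $B_\nu$. Thus, for large $n$, the control bounds are inactive and all three points are in contact. By (13),
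$$\psi_n(x_1)+\psi_n(x_2)-c\psi_n(x_3)=\sum_\nu(w,u_n^\nu)=-a^1_{n,2}\int_{B_1}w^2-a^2_{n,1}\int_{B_2}w^2\le0 .$$
For $\psi$ itself this combination is zero. Therefore, if $p^\varepsilon$ arises from $p$ by raising $\psi(x_1)$ by $\varepsilon$, the sets $E(p^\varepsilon)$ stay away from $\bar u$ as $\varepsilon\downarrow0$. By Theorem 2(a), so do the sets $E_h(p^{\varepsilon_h})$ if $\varepsilon_h\downarrow0$ slowly enough.

The control $\bar u^1$ is smooth and not locally constant. Its distance from the elementwise constant functions is therefore at least a positive multiple of $h$. This proves the optimality stated in Section 4.

**Example 2** *If both upper and lower state bounds are present, Theorem 2(a) fails when (A2) is replaced by a joint Slater condition.*

Let $\Omega=(0,1)^2$ carry the uniform dyadic meshes for which the stiffness matrix is the five-point stencil. Choose open squares $B_1,B_2$ with disjoint closures in $\Omega$, an open square $D$ with $\bar D\subset B_2$, and a closed square $D_0\subset D$. All four squares are axis-parallel with dyadic vertices. The controls lie in $[-1,1]$, and the state constraints are
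$$y\le0\ \text{ on }K_+=D_0,\qquad y\ge0\ \text{ on }K_-=\partial D .$$
Let $\varphi_2\in C_c^\infty(B_2)$ be small in $C^2$, negative on $D_0$ and positive on $\partial D$. Then $(0,-\Delta\varphi_2)$ is strictly feasible.

Take $0\ne\varphi\in C_c^\infty(B_1)$ such that $v=-\Delta\varphi$ satisfies $|v|\le1$. The control $(v,0)$ is not an equilibrium, since player 1 may switch to $0$. We show that it is a strong limit of discrete equilibria.

The first step is a Runge type approximation. Let $T$ be the set of dyadic points of $\partial D$ other than the corners. Let $Q\subset B_1$ be a finite union of disjoint closed squares. Suppose that $g\in L^2(Q)$ is orthogonal to $G(x,\cdot)$ for all $x\in T$. Then $Sg$ vanishes on $\partial D$, hence in $D$, and by analyticity in the connected set $\Omega\setminus Q$. It follows that $(g,\zeta)=(\nabla Sg,\nabla\zeta)=0$ for every $\zeta\in C_c^\infty(\Omega)$ that is constant near each square.

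Thus the closed span of these Green functions in $L^2(Q)$ contains all functions that are constant on each square. Letting small squares fill $B_1$ in measure, we obtain finitely supported signed measures $\sigma_k$ on $T$ with $R^1(-\sigma_k)\to v$.

By Lemma 1, we can choose $h_k\to0$ such that $\sigma_k$ is supported on nodes and $v_k=R^1_{h_k}(-\sigma_k)\to v$. The bounds $\psi_k=\Gamma S_{h_k}v_k$ converge uniformly to $\Gamma\varphi=0=\psi$.

For the bound $\psi_k$, let $v'$ be a feasible discrete deviation of player 1 from $(v_k,0)$. The function $S_{h_k}(v'-v_k)$ is discrete harmonic in $D$, nonnegative on $\partial D$ and nonpositive on $D_0$. By the discrete strong maximum principle, it vanishes at all nodes in $T$. Hence $(S_{h_k}\sigma_k,v'-v_k)=0$, and the definition of $v_k$ gives $\|v'\|\ge\|v_k\|$. Player 2 is at his global minimum. So $(v_k,0)$ is a discrete equilibrium.

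**Example 3** *The strict boundary inequality in (A1) cannot be omitted from Theorem 2(a).*

Use the meshes, control regions and control bounds of Example 2, but take $K=K_+=\bar\Omega$ and $\psi=0$. The control $l=(-1,-1)$ is not an equilibrium, since either player may switch to $0$.

Let $x_h$ be an interior node next to the boundary, and put $\psi_h=y_h(l)(x_h)\,\phi_{x_h}$. Then $\psi_h\to0$ uniformly. The discrete Green function is positive at all interior nodes. Hence $l$ is the only feasible discrete control for $\psi_h$, and so it is a discrete equilibrium for all small $h$.

## 7. Conclusion

We studied finite element approximations of the full equilibrium set of state constrained games governed by the Poisson equation. For one-sided constraints that hold strictly on the boundary, and for general bounds under SUFR, discrete equilibria accumulate strongly at equilibria. Each equilibrium of either problem is also close to an exact equilibrium of the other for nearby data, with the error bound (7). For strictly monotone games and generic continuous bounds, the equilibrium sets themselves converge.

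Two questions remain open here. Theorem 3 is a Baire category statement in $C(K)$, so it does not decide Hausdorff convergence for a prescribed smooth bound. Furthermore, bounds that touch the boundary values of the state, as in Example 3 of Dreves (2016), are not covered. Our Example 3 shows that they require more than uniform convergence of the discrete bounds.
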